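# A SHORT PROOF OF ASYMPTOTIC EFFICIENCY FOR IRREVERSIBLE ALLOCATION RULES

Claude

*Autonomous unpublished manuscript*

Hu and Wei (1989) showed that the optimal logarithmic growth rate of the regret in irreversible allocation is the value of a linear program, and that a rule built from mixture likelihood ratios attains it. A short, self-contained proof of both statements is given, with no added assumptions. The lower bound is obtained from one application of Jensen's inequality. The upper bound is obtained by comparing the sample sizes with an optimal point of the program, path by path, through summation by parts.

## 1. Introduction

Let $\Pi_1,\dots,\Pi_k$ be populations which share an unknown parameter $\theta\in\Theta$. An observation from $\Pi_i$ has density $f_i(x|\theta)$ with respect to a measure $\nu$ and earns a reward with finite mean $h_i(\theta)$. A rule takes $N$ observations $X_1,\dots,X_N$, drawing $X_n$ from a population $\Pi_{\phi_n}$ selected on the basis of $X_1,\dots,X_{n-1}$. It is *irreversible* if

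$$\phi_1\le\phi_2\le\cdots\le\phi_N. \tag{1.1}$$

This restriction arises in serial sacrifice experiments, where $\Pi_i$ consists of the animals examined at the $i$th age.

Write $T_i=T_N(i)$ for the number of observations from $\Pi_i$, and put $b_i(\theta)=\max_jh_j(\theta)-h_i(\theta)$. The regret is

$$R_N(\theta)=\sum_{i=1}^k b_i(\theta)E_\theta T_i. \tag{1.2}$$

Let $\Theta_i$ be the set of $\theta$ for which $i$ is the smallest index with $b_i(\theta)=0$, and $\Theta_i^*$ the set for which it is the only such index. Let $I_i(\theta,\lambda)=\int f_i(x|\theta)\log[f_i(x|\theta)/f_i(x|\lambda)]\,d\nu$.

The following conditions come from Hu and Wei (1989), cited below as HW. First,

$$0<I_i(\theta,\lambda)<\infty\quad\text{for all } i \text{ and all }\theta\ne\lambda. \tag{1.3}$$

Second, $\Theta=(L,U)$ and there are points $L=\theta_k<\cdots<\theta_0=U$ such that

$$\Theta_i^*=(\theta_i,\theta_{i-1})\ \ (i\le k),\qquad \Theta_i=[\theta_i,\theta_{i-1})\ \ (i<k),\qquad\Theta_k=\Theta_k^*. \tag{1.4}$$

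Third, for $\theta\in\Theta_{l+1}$ and $i\le l$,

$$I_i(\theta,\cdot)\text{ is continuous on }[\theta_l,U). \tag{1.5}$$

For $\theta\in\Theta_{l+1}$ with $l\ge1$, let $r(\theta,l)$ be the value of the following program.

**Problem A.** Minimize $\sum_{i=1}^l b_i(\theta)z_i$ over $z_1,\dots,z_l\ge0$ satisfying

$$\sum_{i=1}^j I_i(\theta,\theta_j)z_i\ge1,\qquad 1\le j\le l. \tag{1.6}$$

All the coefficients are positive, so the minimum is attained and is positive. The main result of HW has two halves. The first is their Theorem 1, which also assumes that the function in (1.5) is increasing.

**THEOREM 1.** *Assume* (1.3)–(1.5). *If a sequence of irreversible rules satisfies*

$$R_N(\lambda)=o(N^a)\quad\text{for all }\lambda\in\Theta\text{ and }a>0, \tag{1.7}$$

*then $\liminf_{N\to\infty}R_N(\theta)/\log N\ge r(\theta,l)$ for every $\theta\in\Theta_{l+1}$, $1\le l<k$.*

For the second half, the populations are nondegenerate and belong to exponential families:

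$$f_i(x|\theta)=\exp\{\alpha_i(\theta)x-\psi_i(\theta)\},\qquad \alpha_i\text{ continuous and strictly increasing}. \tag{1.8}$$

It is also assumed that, for $\theta\in\Theta_{l+1}$ and $j\le l$,

$$I_i(\theta,\theta_j)/b_i(\theta)\text{ is nondecreasing in }i,\qquad 1\le i\le j. \tag{1.9}$$

The rule of HW, recalled in (3.2), leaves $\Pi_j$ when a mixture likelihood ratio in favor of $\theta<\theta_j$ exceeds $N$. The next statement is their Theorem 5 together with their (1.12).

**THEOREM 2.** *Assume* (1.4), (1.8) *and* (1.9). *For the rule* (3.2) *and every $\theta\in\Theta_{l+1}$, we have $\sum_{i>l+1}E_\theta T_i\le1$ and*

$$R_N(\theta)=O(1)\ \text{ if }l=0,\qquad R_N(\theta)\sim r(\theta,l)\log N\ \text{ if }l\ge1.$$

HW prove Theorem 1 by the truncation and strong law argument of Lai and Robbins (1985), followed by a passage to subsequences and a perturbation analysis of Problem A. The shortest route to such bounds that we know of is that of Garivier, Ménard and Stoltz (2019); see Balsubramani (2026) for a recent account. It uses the chain rule for divergences, the data processing inequality on an enlarged space and an estimate of the Bernoulli divergence. Our Lemma 2.1 is a variant of their inequality (10), in which the last two steps are replaced by concavity of the logarithm.

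The larger saving is in Theorem 2. Following Pollak and Siegmund (1975), HW bound the expected sample sizes by Wald's equations for first and second moments and an overshoot estimate. They then find the limit of each $E_\theta T_i/\log N$ with the help of auxiliary rewards, and show by duality that these limits solve Problem A. Fuh and Hu (2000) and Chan, Fuh and Hu (2007) extend the theory to Markov chains. The latter authors use a compact parameter space and a different rule, with separate estimation, experimentation and testing stages.

The proof below needs no overshoot estimate, no limits of individual sample sizes and no solution of Problem A or its dual. It rests on the fact that, under (1.9), an allocation which leaves each population as soon as the current constraint is met costs no more than any feasible allocation. This fact is deterministic and can be applied to each sample path.

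Theorem 1 is proved in Section 2 and Theorem 2 in Section 3. Section 4 gives a short verification of the hypotheses for the serial sacrifice problem. No result of HW is used.

## 2. The lower bound for the regret

Put $\sigma_j=T_1+\cdots+T_j$. By (1.1), $\{\sigma_j\le n\}=\{\phi_{n+1}>j\}$ for $0\le n<N$. Thus $\sigma_j$ is a stopping time bounded by $N$, and $T_1,\dots,T_j$ are determined by the first $\sigma_j$ observations.

**LEMMA 2.1.** *Under* (1.3), *every irreversible rule satisfies, for all $\theta$, $\lambda$ and $j$,*

$$\sum_{i=1}^jI_i(\theta,\lambda)E_\theta T_i\ \ge\ \Big(1-\frac{E_\theta T_j}{N}\Big)\log N-\log\big(1+E_\lambda(N-T_j)\big). \tag{2.1}$$

**PROOF.** The log likelihood ratio of the first $\sigma_j$ observations is

$$Z=\sum_{n=1}^N1_{\{\phi_n\le j\}}\log\frac{f_{\phi_n}(X_n|\theta)}{f_{\phi_n}(X_n|\lambda)}.$$

Conditioning each term on the past shows that $E_\theta Z$ is the left side of (2.1).

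Let $G=1+N-T_j$. The laws under $\theta$ and $\lambda$ are equivalent by (1.3), and a change of measure on each event $\{\sigma_j=n\}$ gives $E_\lambda G=E_\theta(Ge^{-Z})$. By Jensen's inequality,

$$\log E_\lambda G\ge E_\theta\log G-E_\theta Z.$$

Finally, $\log G\ge(1-T_j/N)\log N$, because $\log(1+x)$ lies above its chord on $[0,N]$. □

The use of Jensen's inequality here is the elementary half of the variational formula of Donsker and Varadhan (1975), with test function $\log G$.

**PROOF OF THEOREM 1.** Let $j\le l$ and $\lambda\in(\theta_j,\theta_{j-1})$. The population $\Pi_j$ is inferior under $\theta$ and is the only best one under $\lambda$. Hence (1.7) gives

$$E_\theta T_j=o(N),\qquad\log\big(1+E_\lambda(N-T_j)\big)=o(\log N), \tag{2.2}$$

and the right side of (2.1) is $(1-o(1))\log N$. As $\lambda\downarrow\theta_j$, each ratio $I_i(\theta,\lambda)/I_i(\theta,\theta_j)$, $i\le j$, tends to 1 by (1.3) and (1.5). Therefore

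$$\liminf_{N\to\infty}\ \sum_{i=1}^jI_i(\theta,\theta_j)E_\theta T_i\big/\log N\ge1,\qquad1\le j\le l. \tag{2.3}$$

For any $c>1$, the point $z_i=cE_\theta T_i/\log N$ thus satisfies (1.6) for all large $N$. Then $cR_N(\theta)/\log N\ge\sum_{i\le l}b_i(\theta)z_i\ge r(\theta,l)$. Let $c\downarrow1$. □

## 3. Efficiency of the mixture rule

Assume (1.8) throughout this section. Let $\{X_{in}\}$ be an independent array in which $X_{in}$ has density $f_i(\cdot|\theta)$ and serves as the $n$th observation from $\Pi_i$.

Since $\alpha_i(\Theta)$ is an open interval of natural parameters, $\psi_i$ is continuous and $X_{i1}$ has a finite moment generating function near 0. Hence

$$I_i(\theta,\lambda)=[\alpha_i(\theta)-\alpha_i(\lambda)]E_\theta X_{i1}-\psi_i(\theta)+\psi_i(\lambda)$$

is finite and continuous in $\lambda$. It is positive for $\lambda\ne\theta$, since by nondegeneracy the two laws differ. So (1.3) and (1.5) hold.

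For $j<k$, let $F_j$ be any probability distribution on $(L,\theta_j)$ giving positive mass to every open subinterval, and put

$$M_j(n_1,\dots,n_j)=\int\prod_{i=1}^j\prod_{n=1}^{n_i}\frac{f_i(X_{in}|\lambda)}{f_i(X_{in}|\theta_j)}\,dF_j(\lambda). \tag{3.1}$$

The rule of HW samples the populations in order, with

$$T_j=\min\Big\{\inf\{n:M_j(T_1,\dots,T_{j-1},n)>N\},\ N-\sigma_{j-1}\Big\}\quad(j<k),\qquad T_k=N-\sigma_{k-1}. \tag{3.2}$$

Here $\sigma_0=0$ and $\inf\emptyset=\infty$. The proof is the same whether the infimum runs over $n\ge0$ or over $n\ge1$.

The first lemma bounds the cost of passing the best population. As in HW, it is proved by the martingale argument of Robbins (1970).

**LEMMA 3.1.** *If $m<k$ and $\theta\ge\theta_m$, then $\sum_{i>m}E_\theta T_i\le1$.*

**PROOF.** Let $\lambda<\theta_m$. By (1.8), $p(x)=f_i(x|\lambda)/f_i(x|\theta_m)$ is decreasing and $q(x)=f_i(x|\theta)/f_i(x|\theta_m)$ is nondecreasing. Thus

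$$p(x)q(x)+p(y)q(y)\le p(x)q(y)+p(y)q(x).$$

Integrating against $f_i(x|\theta_m)f_i(y|\theta_m)$ gives $E_\theta\,p(X_{i1})\le1$. Hence $\prod_{t\le n}f_{\phi_t}(X_t|\lambda)/f_{\phi_t}(X_t|\theta_m)$ is a $P_\theta$-supermartingale starting at 1. Stopping it at $\sigma_m$ and integrating over $F_m$, we obtain $E_\theta M_m(T_1,\dots,T_m)\le1$.

It remains to note that $\sum_{i>m}T_i\le M_m(T_1,\dots,T_m)$. Indeed, the left side is at most $N$, and by (3.2) it vanishes unless the right side exceeds $N$. □

The second lemma bounds the accumulated information by the test statistic, for all sample sizes at once. Taking a minimum over a neighborhood is a device of Wald (1949). Controlling stopping times by an integrable variable that does not depend on the threshold is in the spirit of Lai (1976, 1981).

**LEMMA 3.2.** *Let $1\le l<k$, $\theta<\theta_l$ and $c>1$. There is a random variable $W\ge0$ with $E_\theta W<\infty$ such that, for all $j\le l$ and all $n_1,\dots,n_j\ge0$,*

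$$\sum_{i=1}^jI_i(\theta,\theta_j)n_i\le c\log M_j(n_1,\dots,n_j)+W. \tag{3.3}$$

**PROOF.** It suffices to treat one $j$ and then add the resulting variables. For $B=[\theta-\delta,\theta+\delta]\subset(L,\theta_j)$ and $i\le j$, put

$$D_{in}=I_i(\theta,\theta_j)-c\min_{\lambda\in B}\log\frac{f_i(X_{in}|\lambda)}{f_i(X_{in}|\theta_j)},\qquad W_i=\sup_{n\ge0}\,(D_{i1}+\cdots+D_{in}).$$

Restricting the integral (3.1) to $B$ gives (3.3) with $W=\sum_{i\le j}W_i-c\log F_j(B)\ge0$.

We now choose $\delta$ so that each $W_i$ is integrable. By (1.8), $|D_{i1}|\le K(1+|X_{i1}|)$ with one constant $K$ for all small $\delta$. By dominated convergence, $E_\theta D_{i1}\to(1-c)I_i(\theta,\theta_j)<0$ as $\delta\downarrow0$. Fix $\delta>0$ for which all these means are negative. The moment generating function of $D_{i1}$ is then finite near 0 and has negative slope at 0, so $E_\theta e^{sD_{i1}}<1$ for some $s>0$. Bounding the supremum by a sum,

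$$E_\theta e^{sW_i}\le\sum_{n\ge0}\big(E_\theta e^{sD_{i1}}\big)^n<\infty.\qquad\square$$

The third lemma is the deterministic comparison described in Section 1.

**LEMMA 3.3.** *Let $b_i>0$ and $a_{ji}>0$ for $1\le i\le j\le l$, with $a_{ji}/b_i$ nondecreasing in $i$ for each $j$. Suppose that real numbers $d_1,\dots,d_l$ satisfy*

$$\sum_{i=1}^ja_{ji}d_i\le0\quad\text{whenever }d_j>0. \tag{3.4}$$

*Then $\sum_{i=1}^lb_id_i\le0$.*

**PROOF.** Put $S_j=\sum_{i\le j}b_id_i$, and suppose that $j$ is the first index with $S_j>0$. Then $d_j>0$. With $w_i=a_{ji}/b_i$, summation by parts gives

$$\sum_{i=1}^ja_{ji}d_i=w_jS_j-\sum_{i<j}(w_{i+1}-w_i)S_i>0,$$

contrary to (3.4). □

**PROOF OF THEOREM 2.** Let $\theta\in\Theta_{l+1}$ and write $b_i=b_i(\theta)$. If $l+1<k$, Lemma 3.1 gives $\sum_{i>l+1}E_\theta T_i\le1$; otherwise this sum is empty. As $b_{l+1}=0$, the terms of (1.2) with $i>l$ add up to at most $\max_ib_i$. This settles the case $l=0$.

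Let $l\ge1$, and let $z$ be any minimizer in Problem A. Fix $c>1$, take $W$ from Lemma 3.2, and put

$$a_{ji}=I_i(\theta,\theta_j),\qquad u=c\log N+W,\qquad d_i=T_i-1-uz_i.$$

If $d_j>0$, then $T_j\ge2$, so $M_j(T_1,\dots,T_{j-1},T_j-1)\le N$ by (3.2). By (3.3) and then (1.6),

$$\sum_{i=1}^ja_{ji}(T_i-1)\ \le\ \sum_{i<j}a_{ji}T_i+a_{jj}(T_j-1)\ \le\ u\ \le\ u\sum_{i=1}^ja_{ji}z_i.$$

This is (3.4). In view of (1.9), Lemma 3.3 applies and yields

$$\sum_{i=1}^lb_iT_i\ \le\ r(\theta,l)\,(c\log N+W)+\sum_{i=1}^lb_i\qquad\text{a.s.} \tag{3.5}$$

The variable $W$ is integrable and does not depend on $N$. Take expectations, let $N\to\infty$ and then let $c\downarrow1$, to get $\limsup R_N(\theta)/\log N\le r(\theta,l)$.

The regret is therefore $O(\log N)$ at every parameter value. So (1.7) holds, and Theorem 1 supplies the matching lower bound. □

**REMARK.** The data from earlier populations may push $M_j$ above $N$ before $\Pi_j$ is sampled at all. On that event the first inequality in (3.18) of HW need not hold. It causes no difficulty above, because (3.4) is required only when $d_j>0$. Note also that (3.5) bounds the realized cost of $\Pi_1,\dots,\Pi_l$, for all $N$ simultaneously.

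Theorems 1 and 2 are now proved. The individual sample sizes, given in Theorem 4 of HW, were not needed, but they follow from the same lemmas with no assumption on the rewards.

**COROLLARY 3.4.** *Let $1\le l<k$ and $\theta<\theta_l$. For the rule* (3.2), *$(E_\theta T_1,\dots,E_\theta T_l)/\log N$ converges to the point at which every constraint in* (1.6) *is an equality.*

**PROOF.** Keep the notation $a_{ji}$ and $u$, and put $A_j=\sum_{i\le j}a_{ji}T_i$, with $A_0=0$. The function $I_i(\theta,\lambda)$ is nonnegative, convex in $\alpha_i(\lambda)$ and zero at $\lambda=\theta$, so it is nondecreasing for $\lambda\ge\theta$. Hence $A_j\le A_{j-1}+a_{jj}$ if $T_j\le1$. If $T_j\ge2$, then $A_j\le u+a_{jj}$ by (3.2) and (3.3). By induction $A_j\le u+\sum_{i\le j}a_{ii}$, and so $\limsup E_\theta A_j/\log N\le1$.

In particular, $E_\lambda T_i=O(\log N)$ whenever $\lambda<\theta_i$. Together with Lemma 3.1 this gives (2.2), and hence (2.3). Thus $E_\theta A_j/\log N\to1$ for each $j\le l$. The claim follows because the triangular matrix $(a_{ji})$ is invertible. □

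## 4. Application to serial sacrifice

Let $\Theta=(0,\infty)$ and $0<t_1<\cdots<t_k$. An animal examined at age $t_i$ shows a tumor with probability $1-e^{-\theta t_i}$, and the mean reward is the Fisher information

$$h_i(\theta)=t_i^2/(e^{\theta t_i}-1).$$

Here (1.8) holds with $\alpha_i(\theta)=\log(e^{\theta t_i}-1)$ and $\psi_i(\theta)=\theta t_i$. The remaining hypotheses of Theorem 2 are verified in Lemmas 4.1–4.5 of HW. They can also be read off from two integral formulas.

**LEMMA 4.1.** *This model satisfies* (1.4) *and* (1.9).

**PROOF.** The function $g(x)=x/(1-e^{-x})$ increases strictly from 1 to $\infty$ on $(0,\infty)$. Define $\rho$ by $g(\rho)=2$. Differentiating $\log[t^2/(e^{\theta t}-1)]$ in $t$ gives

$$\log\frac{h_{i+1}(\theta)}{h_i(\theta)}=\int_{t_i}^{t_{i+1}}\frac{2-g(\theta t)}{t}\,dt.$$

The right side is continuous and strictly decreasing in $\theta$. It is positive at $\rho/t_{i+1}$ and negative at $\rho/t_i$, so it has a single zero $\theta_i$, lying between these points. Thus $\theta_1>\cdots>\theta_{k-1}$, and $h_{i+1}(\theta)-h_i(\theta)$ has the sign of $\theta_i-\theta$. This proves (1.4).

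Now let $\theta\in\Theta_{l+1}$ and $i\le j\le l$. Differentiating the Bernoulli divergence gives $\partial I_i(\theta,\lambda)/\partial\lambda=t_i(e^{(\lambda-\theta)t_i}-1)/(e^{\lambda t_i}-1)$, whence

$$I_i(\theta,\theta_j)=\int_\theta^{\theta_j}h_i(\lambda)\,\frac{e^{(\lambda-\theta)t_i}-1}{t_i}\,d\lambda.$$

For $\theta<\lambda<\theta_j$, both factors are positive and increasing in $i\le j$. The first increases by the sign rule above, and the second by convexity of the exponential. The sign rule also shows that $b_i(\theta)$ is positive and decreasing in $i\le l$. This proves (1.9). □
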